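\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\Q{\mathbb{Q}}\def\R{\mathbb{R}}
\def\Ac{\mathcal{A}}\def\Dc{\mathcal{D}}\def\Ec{\mathcal{E}}\def\Fc{\mathcal{F}}
\def\Hc{\mathcal{H}}\def\Kc{\mathcal{K}}\def\Pc{\mathcal{P}}\def\Sc{\mathcal{S}}\def\Tc{\mathcal{T}}
\def\eps{\varepsilon}\def\drm{\mathrm{d}}\def\sig{\widehat\sigma^2}
\def\JA{J_{\rm A}}\def\JP{J_{\rm P}}\def\VP{V_{\rm P}}\def\RA{R_{\rm A}}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\dist}{dist}

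\title{Volatility forcing with finitely many observations,\\ two of them secret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an agent controls the volatility of an output process, the optimal contracts of Chiusolo, Hubert, Possama\"i, and Touzi (2026) \cite{CHPT} depend non-linearly on the instantaneous variance. No finite sample reveals this quantity, and an agent who knows the sampling dates can imitate a prescribed variance by alternating between a higher and a lower one. We show that two secret dates overcome this obstacle. We give an explicit, unbounded fine, computed from the increment of the output between two independent uniform dates. Among It\^o processes with bounded coefficients, its mean is bounded if the variance respects a given cap, and infinite otherwise. The cap must be H\"older-continuous in mean, but the variance may be arbitrarily irregular. We deduce that a principal who sees the output on a finite public grid and at two secret dates can secure every payoff below her continuous-time value, against all nearly optimal responses, with or without a duality gap. This is proved for Markovian Lipschitz dynamics, a compact effort set, an additively separable utility with range $\R$, and a continuous principal's criterion, subject to monotonicity and growth conditions, whose running cost involves the effort only through the variance. No such fine exists if only one date is secret, or if the secret dates are kept a fixed distance apart.
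\end{abstract}

\section{Introduction}\label{sec:intro}

Continuous-time contract theory starts with Holmstr\"om and Milgrom (1987) \cite{HM}. A principal (she) pays an agent (he) as a function of an output process $X$, which he influences through a hidden effort. Part of their motivation was an observation of Mirrlees \cite{Mir}: if the agent acts only once, a huge fine for a very unlikely output can almost eliminate moral hazard. Such schemes lose their power when the agent can adjust the drift as the output unfolds. Sannikov (2008) \cite{San} later turned the principal's problem into a control problem for the agent's continuation utility. Cvitani\'c, Possama\"i, and Touzi (2017, 2018) \cite{CPT17,CPT18} extended the theory to volatility control, using contracts that are linear in the increments of $X$ and of its quadratic variation $[X]$.

\medskip
Chiusolo and Hubert \cite{CH} discovered that these linear contracts can be strictly suboptimal when the agent's Hamiltonian is not concave in the variance. Chiusolo, Hubert, Possama\"i, and Touzi (2026) \cite{CHPT} closed this duality gap. Their contracts depend non-linearly on the density $\sig$ of $[X]$, for instance through a forcing penalty $\int_0^T\Tr[(\sig_t-\Sigma_t)^2]\drm t$. With them, the principal does as well as if she could dictate the variance $\Sigma$.

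\medskip
The new contracts ask much more of the data than the old ones. Realised variance on a fine grid approximates $[X]$ uniformly over the agent's strategies, but nothing of the kind is true for $\sig$. An agent who is told to keep the variance at $s$ can alternate between $\underline s<s$ and $\overline s>s$, in such a way that the output has exactly the prescribed law at all grid dates. A duality gap is precisely the situation in which this pays. In the example of \cite{CH,CHPT}, no contract written on finitely many known dates recovers any part of the gap (Proposition \ref{prop:example} below). One may therefore suspect that the value found in \cite{CHPT} is an artefact of continuous observation.

\medskip
We prove that it can be approached with finitely many observations, provided that two of them are made at dates unknown to the agent and that large fines are available. Our contributions are as follows.

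\medskip
$(i)$ \textbf{One secret increment enforces a variance cap.} Draw two independent uniform dates, and let $\delta$ be the time between them. In dimension one, we fine the agent if the increment of $X$ exceeds $\frac12\sqrt{2\Sigma\delta\log\log(1/\delta)}$ in absolute value, which is half of the envelope in the law of the iterated logarithm. For bounded coefficients and a cap $\Sigma$ that is H\"older-continuous in mean, the expected fine is bounded if $\sig\le\Sigma$ almost everywhere, and infinite otherwise (Theorem \ref{thm:fine}). The result holds in every dimension, however fast and however adaptively the agent acts. For the variance, Mirrlees's scheme thus survives continuous adjustment.

\medskip
$(ii)$ \textbf{The continuous-time value from finitely many observations.} In the Markovian, additively separable framework of Assumption \ref{ass}, every payoff below the principal's continuous-time value is secured by a contract using a finite public grid and two secret dates (Theorem \ref{thm:value}). We need no duality, no ellipticity, no weak uniqueness, and no tie-breaking in favour of the principal.

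\medskip
$(iii)$ \textbf{Bounded fines against an agent of bounded speed.} In the same framework, if the agent can revise his effort at most $N$ times, with $N$ known and at least the size of the grid, the fine may be taken bounded. Its bound depends on $N$, but the number of observations does not.

\medskip
$(iv)$ \textbf{Two is the minimum for such a fine.} In dimension one, rapid switching reproduces in the limit the expected payment of a constant intermediate variance in each of three cases: at most one date is secret; the secret dates are kept a fixed distance apart; or the payment has a uniformly bounded moment of order $p>1$ (Theorem \ref{thm:sharp}). Any finite number of public dates is allowed.

\medskip
$(v)$ \textbf{Cases in which no grid is needed.} With constant coefficients and exponential utility, a linear contract that charges for quadratic variation and induces a unique effort is reproduced, up to an arbitrarily small error, with three observations in total (Proposition \ref{prop:cara}). In the example of \cite{CH,CHPT}, two observations close the whole duality gap.

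\medskip
The passage from discrete to continuous time was studied by Hellwig and Schmidt (2002) \cite{HS}, Sadzik and Stacchetti (2015) \cite{SS} and, for models that include volatility control, Ekren and Nadtochiy \cite{EN}. The last paper shows that non-quadratic payments on a sufficiently rich tree give the principal a leverage that persists in the limit. The closest antecedent of our fine is due to Fudenberg and Levine (2007) \cite{FL}, who observed that a tail test detects an increase of variance very efficiently. In all these works the action is frozen during each period, so that rapid switching does not arise. Rare and large fines go back to Becker (1968) \cite{Bec} and to \cite{Mir}. Random inspections, which in that literature directly reveal a hidden state, are studied for instance by Varas, Marinovic, and Skrzypacz (2020) \cite{VMS}.

\medskip
Our proofs borrow two further ideas. The first is the square function of Marcinkiewicz, see Stein (1958) \cite{Ste}. We use it to show that the increments of \emph{any} It\^o process with bounded coefficients are nearly conditionally Gaussian at most time scales, with a bound that does not depend on the process. The second is to give the agent a small share of the principal's payoff in order to make approximate incentives robust, as in D\"utting, Roughgarden, and Talgam-Cohen (2021) \cite{DRT}.

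\medskip
Section \ref{sec:model} presents the model and recalls earlier results. Section \ref{sec:main} constructs the contracts, states the three theorems and proves the first two. Section \ref{sec:cara} treats exponential utility. Section \ref{sec:examples} returns to the duality gap and proves the negative results. Two lemmas of a standard nature are proved in the appendix.

\medskip
{\footnotesize\textbf{Notations.} We write $\Sc_d^+$ for the set of symmetric positive semi-definite $d\times d$ matrices, and $\preceq$ for the associated order. For a symmetric matrix $S$, we denote by $S^+$ its positive part, by $\lambda_{\max}(S)$ its largest eigenvalue, and by $\|S\|$ its \emph{trace norm}, so that $\|S\|=2\Tr[S^+]-\Tr[S]$. The closed unit ball of $\R^d$ is $\mathbb B$, and $\|\cdot\|_\infty$ is the supremum norm. The modulus of continuity in mean of a matrix-valued process $A$ on $[0,T]$ is
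\[
\omega_A(\delta)\coloneqq\sup_{0\le u\le\delta}\E\int_0^{T-u}\|A_{s+u}-A_s\|\drm s,\quad \delta\in(0,T].
\]
If $A$ is bounded and measurable, then $\omega_A(0+)=0$, by continuity of translations in $L^1$.\par}

\section{Model and previous results}\label{sec:model}

\subsection{General framework}

We work with the Markovian, undiscounted case of the model of \cite{CPT18,CHPT}. Let $X$ be the canonical process on $\Omega\coloneqq\mathcal C([0,T],\R^d)$, and let $B$ be a compact metric space of efforts. We are given maps $\sigma$, $\lambda$ and $c$ on $[0,T]\times\R^d\times B$, with values in $\R^{d\times d'}$, $\R^{d'}$ and $\R$, and we set $\mu\coloneqq\sigma\lambda$ and $a\coloneqq\sigma\sigma^\top$.

\medskip
A \emph{response} is a pair $(\P,\beta)$, where $\P$ is a probability measure on $\Omega$ with $X_0=x_0$ almost surely, and $\beta$ is a predictable $B$-valued process, such that
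\[
M\coloneqq X-x_0-\int_0^\cdot\mu_t(X_t,\beta_t)\drm t\ \text{ is a $\P$-martingale with }\ \drm[M]_t=\sig_t\drm t,\quad \sig_t\coloneqq a_t(X_t,\beta_t).
\]
We usually write $\P$ for the pair, and $\Pc$ for the set of responses. The agent values a terminal payment $\xi$ at $U(\xi)$, and the principal at $U_{\rm P}(X,\xi)$. We describe a contract by $\eta\coloneqq U(\xi)$, and put $\Phi(x,y)\coloneqq U_{\rm P}(x,U^{-1}(y))$. The two criteria are
\[
\JA(\eta,\P)\coloneqq\E^\P\bigg[\eta-\int_0^Tc_t(X_t,\beta_t)\drm t\bigg],\qquad
\JP(\eta,\P)\coloneqq\E^\P\bigg[\Phi(X,\eta)-\int_0^Tc^{\rm P}_t(X_t,\sig_t)\drm t\bigg].
\]

\begin{assumption}\label{ass}
\begin{enumerate}[label=$(\roman*)$]
\item The maps $\sigma$, $\lambda$, $c$ and $c^{\rm P}$ are bounded and continuous. Uniformly in the other variables, $\mu$ and $\sigma$ are Lipschitz-continuous in $(t,x)$, and $c^{\rm P}$ is Lipschitz-continuous in its matrix argument.
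\item $U$ is an increasing bijection from an open interval onto $\R$.
\item $\Phi$ is continuous on $\Omega\times\R$ and non-increasing in $y$. There are a constant $C$ and a convex non-decreasing function $G\ge0$ such that $G(y+1)\le C(1+G(y))$ and
\[
-C\big(1+\|x\|_\infty+G(y)\big)\le\Phi(x,y)\le C\big(1+\|x\|_\infty+|y|\big)-G(y).
\]
\end{enumerate}
\end{assumption}

For a risk-neutral principal whose revenue is a continuous path functional of linear growth, $(ii)$ and $(iii)$ hold with $U(\xi)=\xi$ and $G(y)=y^+$. They also hold with $U=\log$ and $G=\exp$, in which case all payments are positive, even after a fine.

\medskip
Under continuous observation, a contract is a Borel map $\eta:\Omega\to\R$ such that
\begin{equation}\label{eq:Ip}
\sup_{\P\in\Pc}\E^\P\big[|\eta|^p\big]<\infty\quad\text{for some }p>1.
\end{equation}
Given the reservation utility $\RA$, the principal's value is
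\[
\VP\coloneqq\sup\Big\{\JP(\eta,\P):\ \eta\text{ satisfies \eqref{eq:Ip}},\ \P\in\Pc,\ \JA(\eta,\P)=\sup_{\Q\in\Pc}\JA(\eta,\Q)\ge\RA\Big\}.
\]
We compare it with what she can obtain from finitely many observations.

\begin{definition}\label{def:audit}
An \emph{audit contract} consists of a finite random set of dates $\Tc\subset[0,T]$, drawn independently of $X$, and a Borel function $\eta$ of $(t,X_t)_{t\in\Tc}$ whose positive part is integrable under every response. Expectations include the draw of $\Tc$. The contract \emph{secures} $v\in\R$ if there is a level $\bar y\ge\RA$ such that
\begin{enumerate}[label=$(\roman*)$]
\item some response satisfies $\JA(\eta,\P)>\bar y$;
\item every response with $\JA(\eta,\P)\ge\bar y$ satisfies $\JP(\eta,\P)\ge v$.
\end{enumerate}
\end{definition}

The agent knows the law of $\Tc$, but learns its realisation only after time $T$. His criterion may equal $-\infty$; when it does not, $\JP$ is well defined by Assumption \ref{ass}. If $v$ is secured, the agent accepts the contract, and all his optimal or sufficiently nearly optimal responses give the principal at least $v$. The definition does not require his supremum to be attained.

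\subsection{Previous results}

For $z\in\R^d$ and $S\in a_t(x,B)$, let
\[
f_t(x,z,b)\coloneqq z\cdot\mu_t(x,b)-c_t(x,b),\qquad F_t(x,z,S)\coloneqq\max\big\{f_t(x,z,b):b\in B,\ a_t(x,b)=S\big\}.
\]
Under the contracts of \cite{CPT18}, the agent maximises the sum of $F$ and a linear function of $S$. He therefore only selects variances at which $F$ touches its concave envelope. The forcing contracts of \cite[Section 4.3]{CHPT} remove this restriction. For an attainable target $\Sigma$, they read
\begin{equation}\label{eq:forcing}
\eta=y+\int_0^TZ_t\cdot\drm X_t-\int_0^TF_t(X_t,Z_t,\sig_t)\drm t-\int_0^T\Tr\big[(\sig_t-\Sigma_t)^2\big]\drm t.
\end{equation}
It is shown there that the principal loses nothing by using them. Our proofs do not rely on this result. We only need the following necessary condition, a version of the representations in \cite{CPT18,CH}, which we prove in the appendix.

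\begin{lemma}\label{lem:foc}
Let Assumption \ref{ass} hold, let $\eta:\Omega\to\R$ satisfy \eqref{eq:Ip}, and let $(\P,\beta)$ be an optimal response, with value $y$. There is a predictable process $Z$ such that $N\coloneqq\int_0^\cdot Z_t\cdot\drm M_t$ is a $\P$-martingale, and
\[
\eta=y+\int_0^Tc_t(X_t,\beta_t)\drm t+N_T,\ \ \P\text{\rm--a.s.},\qquad f_t(X_t,Z_t,\beta_t)=F_t(X_t,Z_t,\sig_t),\ \ \drm t\otimes\P\text{\rm--a.e.}
\]
\end{lemma}

\section{Contracts with two secret dates}\label{sec:main}

\subsection{Deriving the form of the contracts}\label{ss:form}

The starting point is to measure deviations in the trace norm, rather than quadratically as in \eqref{eq:forcing}, because
\begin{equation}\label{eq:split}
\|\sig_t-\Sigma_t\|=\Tr[\Sigma_t-\sig_t]+2\Tr\big[(\sig_t-\Sigma_t)^+\big].
\end{equation}
The first term is linear in $\sig$, so its integral can be estimated on a public grid. The second vanishes if the agent respects the cap $\sig\preceq\Sigma$. The only task of the secret dates is to enforce this cap.

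\paragraph*{The fine.} For $0<\delta<\mathrm e^{-\mathrm e}$, write $\ell\coloneqq\log(1/\delta)$, and define for $x\in\R^d$ and $S\in\Sc_d^+$
\[
r(\delta)\coloneqq\sqrt{\tfrac12\log\ell},\qquad
w(\delta)\coloneqq\frac1{\delta\,\ell^{3/4}(\log\ell)^{d+1}},\qquad
g(\delta,x,S)\coloneqq\dist\Big(\frac{x}{\sqrt\delta},\,r(\delta)S^{1/2}\mathbb B\Big).
\]
Let $\tau_1<\tau_2$ be two independent uniform dates in $[0,T]$, put in increasing order and independent of everything else. The fine associated with a cap process $\Sigma$ is
\begin{equation}\label{eq:fine}
\varphi\coloneqq w(\tau_2-\tau_1)\,\Big(1\wedge g\big(\tau_2-\tau_1,\,X_{\tau_2}-X_{\tau_1},\,\Sigma_{\tau_1}\big)\Big),
\end{equation}
with $\varphi\coloneqq0$ if $\tau_2-\tau_1\ge\mathrm e^{-\mathrm e}$. For $\rho\ge0$ we set $\varphi_\rho\coloneqq\varphi\mathbf 1_{\{\tau_2-\tau_1\ge\rho\}}$. Thus $\varphi_0=\varphi$, and $0\le\varphi_\rho\le1/\rho$.

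\paragraph*{The public part.} For $\Gamma\ge0$, let
\[
F^\Gamma_t(x,z,b)\coloneqq\max_{b'\in B}\big\{f_t(x,z,b')-\Gamma\|a_t(x,b')-a_t(x,b)\|\big\}\ \ge\ f_t(x,z,b).
\]
Since $B$ is compact, $F^\Gamma$ is continuous, and it decreases to $F_t(x,z,a_t(x,b))$ as $\Gamma\to\infty$.

\medskip
Fix a target payoff $v$ and constants $y\in\R$, $K\ge0$ and $\alpha,\kappa\in(0,1]$. A \emph{recommendation} is a predictable process $(z,b)$ with values in $\R^d\times B$, with $z$ bounded. It defines the cap $\Sigma_t\coloneqq a_t(X_t,b_t)$ and the random variables
\begin{equation}\label{eq:functionals}
\begin{aligned}
Y&\coloneqq y+\int_0^Tz_t\cdot\drm X_t-\int_0^Tf_t(X_t,z_t,b_t)\drm t,&
\Psi&\coloneqq K\wedge\Phi(X,Y+\kappa)-\int_0^Tc^{\rm P}_t(X_t,\Sigma_t)\drm t,\\
\Theta&\coloneqq\alpha(\Psi-v)-\int_0^T(F^\Gamma-f)_t(X_t,z_t,b_t)\drm t,&
D&\coloneqq\int_0^T\Tr[\Sigma_t]\drm t-\Tr\big[[X]_T\big].
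\end{aligned}
\end{equation}
Here $Y$ is the usual promised utility, $\Psi$ is a cautious estimate of the principal's payoff, $\alpha$ is the agent's share in it, and $D$ is the shortfall in variance.

\medskip
Let $t_i\coloneqq iT/n$. A \emph{step recommendation} is equal on each $(t_i,t_{i+1}]$ to a pair $(z_i,b_i)$ known at time $t_i$. For it, we define $Y^n$, $\Psi^n$, $\Theta^n$ and $D^n$ by making the following changes in \eqref{eq:functionals}. Each $\drm t$-integral is replaced by the Riemann sum evaluated at the points $(t_i,X_{t_i},z_i,b_i)$. The path inside $\Phi$ is replaced by its piecewise linear interpolation on the grid, and $\Tr[[X]_T]$ by $\sum_i|X_{t_{i+1}}-X_{t_i}|^2$. Finally, $Y$ and $\Psi$ are replaced by $Y^n$ and $\Psi^n$.

\medskip
A \emph{policy} $\pi$ is a step recommendation in which $(z_i,b_i)$ is a Borel function of $(X_{t_0},\dots,X_{t_i})$. Solving the state equation with $\beta=b$, one interval at a time, gives the \emph{obedient response} $\P^\pi\in\Pc$. Our contracts are
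\begin{equation}\label{eq:contract}
\eta_\rho\coloneqq\eta^{\rm pub}-\eps\varphi_\rho,\qquad \eta^{\rm pub}\coloneqq Y^n+\Theta^n-(\Gamma+L)(D^n)^+,
\end{equation}
where $\eps>0$, and $L\ge1$ bounds $|\mu|$, $\|a\|$ and the Lipschitz constant of $c^{\rm P}$. The cap $\Sigma_{\tau_1}$ is a function of $\tau_1$, $X_{\tau_1}$ and the grid values. Hence $\eta_\rho$ uses only the dates $t_1,\dots,t_n,\tau_1,\tau_2$.

\subsection{Main results}

The first theorem does not involve the contracting model.

\begin{theorem}[The fine]\label{thm:fine}
Let $L\ge1$. On any filtered probability space, let $X$ be a continuous $\R^d$-valued semimartingale with $\drm X_t=m_t\drm t+\drm M_t$ and $\drm[M]_t=\sig_t\drm t$, where $M$ is a martingale. Let $\Sigma$ be a progressively measurable $\Sc_d^+$-valued process. Assume that $|m|$, $\|\sig\|$ and $\|\Sigma\|$ are at most $L$, and define the excess variance
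\[
\Ec\coloneqq\E\int_0^T\Tr\big[(\sig_t-\Sigma_t)^+\big]\drm t.
\]
\begin{enumerate}[label=$(\roman*)$]
\item If $\Ec=0$ and $\omega_\Sigma(\delta)\le L\sqrt\delta$ for all $\delta$, then $\E[\varphi]\le C_0$, where $C_0>0$ depends only on $L$, $d$ and $T$.
\item If $\Ec>0$, then $\E[\varphi]=+\infty$. More precisely, fix $\theta>0$ and a function $\omega$ with $\omega(0+)=0$. Then $\E[\varphi_\rho]\to\infty$ as $\rho\downarrow0$, uniformly over all $(X,\Sigma)$ as above with $\Ec\ge\theta$ and $\omega_{\sig}\le\omega$.
\end{enumerate}
\end{theorem}

Thus $\eps\varphi$ rules out every violation of the cap, and costs a compliant agent at most $\eps C_0$. The next theorem is our main result.

\begin{theorem}[The principal's value]\label{thm:value}
Let Assumption \ref{ass} hold, and let $v<\VP$. One can choose $n$, a policy and the constants in \eqref{eq:contract} so that the following statements hold.
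\begin{enumerate}[label=$(\roman*)$]
\item The audit contract $\eta_0$ secures $v$.
\item Suppose that the agent is confined to a set $\Pc'\subset\Pc$ which contains the obedient response and satisfies $\sup_{\P\in\Pc'}\omega_{\sig}(\delta)\to0$ as $\delta\downarrow0$. Then $\eta_\rho$, whose fine is bounded, secures $v$ for all sufficiently small $\rho>0$.
\end{enumerate}
\end{theorem}

Part $(ii)$ applies to an agent who can change his effort at most $N\ge n$ times, at dates of his choice, since then $\omega_{\sig}(\delta)\le C\sqrt\delta+2LN\delta$. Only $\rho$ depends on $N$.

\medskip
The third theorem shows that the main features of the fine are necessary. Take $d=1$ and $0<\underline s<s<\overline s$, and let $W$ be a Brownian motion. A \emph{schedule} is a deterministic step function $q:[0,T]\to\{\underline s,\overline s\}$. Let $\P^q$ be the law of $\int_0^\cdot\sqrt{q(t)}\drm W_t$, and $\P^s$ the law of $\sqrt sW$.

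\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\Tc$ be a finite random set of dates, independent of $X$, and let $\eta$ be a Borel function of $(t,X_t)_{t\in\Tc}$ that is integrable under $\P^s$. Assume one of the following:
\begin{enumerate}[label=$(\alph*)$]
\item there are a deterministic finite set $\Pi$ and $\delta_0>0$ such that, almost surely, distinct dates of $\Tc\setminus\Pi$ are at least $\delta_0$ apart;
\item $\sup_q\E^{\P^q}[|\eta|^p]<\infty$ for some $p>1$.
\end{enumerate}
Then there are schedules $q_j$ such that $\int_0^tq_j(u)\drm u\to st$ uniformly in $t$, and $\E^{\P^{q_j}}[\eta]\to\E^{\P^s}[\eta]$.
\end{theorem}

Case $(a)$ includes any finite set of public dates together with one secret date. The schedules $q_j$ exceed the cap $s$ during a fraction of the time which tends to $(s-\underline s)/(\overline s-\underline s)$, and in the limit they pay nothing for it. No fine of these kinds can therefore have the two properties in Theorem \ref{thm:fine}.

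\begin{remark}
Theorem \ref{thm:value} is a lower bound. In the other direction, suppose that $\Phi$ is concave in $y$. Averaging an audit contract over its dates leaves $\JA$ unchanged and, by Jensen's inequality, does not decrease $\JP$. Secrecy is then of no use to a principal who sees the whole path. The averaged contract need not satisfy \eqref{eq:Ip} or admit an exact best response, so we do not claim in general that $\VP$ is also an upper bound. It is one in the example of Section \ref{ss:gap}. Note also that the observations are assumed to be free of noise.
\end{remark}

\subsection{Proof of Theorem \ref{thm:fine}}

Below, $C$ depends only on $L$, $d$ and $T$, and we enlarge the probability space whenever convenient. Let $\bar\delta\coloneqq T\wedge\mathrm e^{-\mathrm e}$. The pair $(\tau_1,\tau_2)$ has density $2/T^2$ on a triangle, so that for $0\le\rho<\bar\delta$
\begin{equation}\label{eq:mean}
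\E[\varphi_\rho]=\frac2{T^2}\int_\rho^{\bar\delta}w(\delta)I(\delta)\drm\delta,\qquad I(\delta)\coloneqq\int_0^{T-\delta}\E\big[1\wedge g(\delta,X_{s+\delta}-X_s,\Sigma_s)\big]\drm s.
\end{equation}
In the variable $\ell>\mathrm e$, the measure $w(\delta)\drm\delta$ becomes $\ell^{-3/4}(\log\ell)^{-d-1}\drm\ell$. In particular it integrates every positive power of $\delta$. Note also that $\mathrm e^{-r(\delta)^2/2}=\ell^{-1/4}$.

\subsubsection{When the cap is respected}

Let $W'$ be an independent $d$-dimensional Brownian motion, and $M'\coloneqq\int_0^\cdot(\Sigma_t-\sig_t)^{1/2}\drm W'_t$. Given the original $\sigma$-field, the increments of $M'$ are centred. The martingale $M+M'$ has quadratic variation $\int_0^\cdot\Sigma_t\drm t$, so its increments are those of $\int_0^\cdot\Sigma_t^{1/2}\drm W_t$ for a Brownian motion $W$. The map $x\mapsto g(\delta,x,S)$ is convex and $\delta^{-1/2}$-Lipschitz. We first remove the drift, then add $M'$ by Jensen's inequality, and finally freeze $\Sigma$ at time $s$. This gives
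\[
\E\big[g(\delta,X_{s+\delta}-X_s,\Sigma_s)\big]\le L\sqrt\delta+\E\big[g\big(\delta,\Sigma_s^{1/2}(W_{s+\delta}-W_s),\Sigma_s\big)\big]+\bigg(\frac1\delta\E\int_s^{s+\delta}\|\Sigma_t-\Sigma_s\|\drm t\bigg)^{1/2}.
\]
For the last term we used It\^o's isometry and the inequality $\Tr[(S^{1/2}-\tilde S^{1/2})^2]\le\|S-\tilde S\|$ of Powers and St\o rmer \cite[Lemma 4.1]{PS}. If $\zeta$ is a standard Gaussian vector, the middle term is at most
\[
\sqrt L\,\E\big[(|\zeta|-r(\delta))^+\big]\le Cr(\delta)^d\mathrm e^{-r(\delta)^2/2}\le C\ell^{-1/4}(\log\ell)^{d/2}.
\]
By the Cauchy--Schwarz inequality, the integral in $s$ of the last term is at most $(T\omega_\Sigma(\delta))^{1/2}\le C\delta^{1/4}$. Hence
\[
\E[\varphi]\le C+C\int_{\mathrm e}^\infty\frac{\drm\ell}{\ell(\log\ell)^{1+d/2}}<\infty,
\]
which proves $(i)$.

\subsubsection{When the cap is violated}

It suffices to prove the uniform statement, since we may apply it with $\theta=\Ec$ and $\omega=\omega_{\sig}$. We may assume that $\theta\le LT$. Extend $\sig$ by zero outside $[0,T]$, and define
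\[
A^{\rm b}_{s,\delta}\coloneqq\frac1\delta\int_{s-\delta}^s\sig_t\drm t,\qquad A^{\rm f}_{s,\delta}\coloneqq\frac1\delta\int_s^{s+\delta}\sig_t\drm t,\qquad \Lambda_{s,\delta}\coloneqq\lambda_{\max}\big(A^{\rm b}_{s,\delta}-\Sigma_s\big).
\]
The backward average is known at time $s$. We first show that, at most scales, it predicts the forward one.

\medskip
\textit{Step 1: a square function estimate.} Let
\[
Q(\delta)\coloneqq\E\int_\R\big\|A^{\rm f}_{s,\delta}-A^{\rm b}_{s,\delta}\big\|^2\drm s.
\]
Path by path and entry by entry, $A^{\rm f}_{\cdot,\delta}-A^{\rm b}_{\cdot,\delta}$ is obtained from $\sig$ by a Fourier multiplier whose modulus at frequency $\nu$ is $2(1-\cos\nu\delta)/|\nu\delta|$. Plancherel's theorem and the substitution $u=|\nu|\delta$ yield
\[
\int_0^\infty Q(\delta)\frac{\drm\delta}\delta\le C\int_0^\infty\frac{(1-\cos u)^2}{u^3}\drm u\ \E\int_0^T\|\sig_t\|^2\drm t\le C.
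\]
By H\"older's inequality for the measure $\drm\delta/\delta$,
\begin{equation}\label{eq:error}
\int_0^{\bar\delta}w(\delta)Q(\delta)^{1/4}\drm\delta\le\bigg(\int_{\mathrm e}^\infty\frac{\drm\ell}{\ell(\log\ell)^{4(d+1)/3}}\bigg)^{3/4}\bigg(\int_0^\infty Q(\delta)\frac{\drm\delta}\delta\bigg)^{1/4}\le C.
\end{equation}

\textit{Step 2: comparison with a Gaussian increment.} Fix $s\le T-\delta$. Let $e$ be an $\Fc_s$-measurable unit eigenvector for the eigenvalue $\Lambda_{s,\delta}$, and set $q_0\coloneqq e^\top\Sigma_se$ and $q_1\coloneqq e^\top A^{\rm b}_{s,\delta}e$. Every point $x$ of $\Sigma_s^{1/2}\mathbb B$ satisfies $e\cdot x\le\sqrt{q_0}$. With the $1$-Lipschitz function $\chi(u)\coloneqq1\wedge u^+$, we therefore have
\[
1\wedge g(\delta,X_{s+\delta}-X_s,\Sigma_s)\ge\chi\Big(\delta^{-1/2}e\cdot(X_{s+\delta}-X_s)-r(\delta)\sqrt{q_0}\Big).
\]
Apply the Dambis--Dubins--Schwarz theorem \cite[Section V.1]{RY} to the martingale $e\cdot(M_{s+\cdot}-M_s)$, continued after time $\delta$ by an independent Brownian motion. We obtain a Brownian motion $W$, in a filtration whose initial $\sigma$-field contains $\Fc_s$, such that $\vartheta\coloneqq\delta e^\top A^{\rm f}_{s,\delta}e$ is a stopping time and $e\cdot(M_{s+\delta}-M_s)=W_\vartheta$. The time $\delta q_1$ is $\Fc_s$-measurable, so it is also a bounded stopping time. Hence
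\[
\E\big[|W_\vartheta-W_{\delta q_1}|^2\big]=\E\big[|\vartheta-\delta q_1|\big]\le\delta\,\E\big\|A^{\rm f}_{s,\delta}-A^{\rm b}_{s,\delta}\big\|.
\]
Given $\Fc_s$, the variable $W_{\delta q_1}/\sqrt\delta$ is centred Gaussian with variance $q_1$. Thus, for an independent standard Gaussian variable $\zeta$,
\begin{equation}\label{eq:gauss}
\E\big[1\wedge g(\delta,X_{s+\delta}-X_s,\Sigma_s)\big]\ge\E\big[\chi\big(\sqrt{q_1}\zeta-r(\delta)\sqrt{q_0}\big)\big]-L\sqrt\delta-\Big(\E\big\|A^{\rm f}_{s,\delta}-A^{\rm b}_{s,\delta}\big\|\Big)^{1/2}.
\end{equation}
Let $\gamma\coloneqq\theta/(4dT)<L$. On the event $\{\Lambda_{s,\delta}\ge\gamma\}$, we have $\gamma\le q_1\le L$ and $q_0/q_1\le1-\gamma/L$. On this event, the conditional mean given $\Fc_s$ of $\chi(\sqrt{q_1}\zeta-r(\delta)\sqrt{q_0})$ is at least
\[
\P\Big[\zeta\ge r(\delta)\sqrt{1-\gamma/L}+\gamma^{-1/2}\Big]\ge c_1\exp\Big(-\frac{r(\delta)^2}2\Big(1-\frac\gamma{2L}\Big)\Big)=c_1\ell^{-\frac14+\frac\gamma{8L}},
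\]
where $c_1>0$ depends only on $\gamma$ and $L$. Integrating \eqref{eq:gauss} in $s$ and using H\"older's inequality, we get
\begin{equation}\label{eq:lower}
I(\delta)\ge c_1\ell^{-\frac14+\frac\gamma{8L}}\int_0^{T-\delta}\P[\Lambda_{s,\delta}\ge\gamma]\drm s-LT\sqrt\delta-T^{3/4}Q(\delta)^{1/4}.
\end{equation}

\textit{Step 3: the violation is visible at all small scales.} We have $\E\int_0^T\|A^{\rm b}_{s,\delta}-\sig_s\|\drm s\le\omega(\delta)+L\delta$, and $\Tr[S^+]\le d\lambda_{\max}(S)^+$ for every symmetric $S$. Consequently
\[
\E\int_0^{T-\delta}\Lambda_{s,\delta}^+\drm s\ge\frac\theta d-\omega(\delta)-2L\delta\ge\frac\theta{2d},\quad\text{for }\delta\le\delta_1,
\]
where $\delta_1\in(0,\bar\delta)$ depends only on $\theta$, $\omega$, $L$, $d$ and $T$. Since $\Lambda_{s,\delta}^+\le\gamma+L\mathbf 1_{\{\Lambda_{s,\delta}\ge\gamma\}}$, the integral in \eqref{eq:lower} is then at least $\theta/(4dL)$. Combining \eqref{eq:mean}, \eqref{eq:error} and \eqref{eq:lower}, we find for $0<\rho<\delta_1$
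\[
\E[\varphi_\rho]\ge\frac{c_1\theta}{2dLT^2}\int_{\log(1/\delta_1)}^{\log(1/\rho)}\frac{\ell^{\gamma/(8L)}}{\ell(\log\ell)^{d+1}}\drm\ell-C.
\]
The right-hand side does not depend on $(X,\Sigma)$, and tends to infinity as $\rho\downarrow0$. This proves $(ii)$. \qed

\subsection{Proof of Theorem \ref{thm:value}}

We need the following uniform discretisation result, which is proved in the appendix.

\begin{lemma}\label{lem:disc}
Let Assumption \ref{ass} hold. Fix the constants in \eqref{eq:functionals} and a compact set $\Ac\subset\R^d\times B$. There is a sequence $\eps_n\to0$ such that
\[
\E\Big[|Y^n-Y|+|\Theta^n-\Theta|+|D^n-D|+\big|\Phi(X,Y^n+\kappa)-\Phi(X,Y+\kappa)\big|\Big]\le\eps_n,
\]
for every It\^o process $X$ started at $x_0$ with drift and variance bounded by $L$, on any filtered space, and every $\Ac$-valued step recommendation on the grid of size $n$. Moreover, $\Theta$ is bounded in $L^2$, uniformly over such processes and all $\Ac$-valued recommendations.
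\end{lemma}

The first two steps construct a policy for which $\Theta^n$ has a positive mean under obedience. The last two show that this property alone is enough.

\medskip
\textit{Step 1: choice of the constants.} Since $v<\VP$, there are a contract $\eta$ satisfying \eqref{eq:Ip} and an optimal response $(\P,\beta)$ with $y\coloneqq\JA(\eta,\P)\ge\RA$ and $\JP(\eta,\P)>v$. Let $Z$ and $N$ be given by Lemma \ref{lem:foc}. The upper bound on $\Phi$ shows that $G(\eta)$ is integrable. By the growth condition on $G$, so are $G(\eta+1)$ and $G(N_T)$. Dominated convergence provides $\kappa\in(0,1]$ and $K\ge0$ such that
\begin{equation}\label{eq:slack}
\E^\P\bigg[K\wedge\Phi(X,\eta+\kappa)-\int_0^Tc^{\rm P}_t(X_t,\sig_t)\drm t\bigg]>v.
\end{equation}
We then fix $\alpha\in(0,1]$ such that
\begin{equation}\label{eq:alpha}
\alpha\big(K+T\|c^{\rm P}\|_\infty+|v|\big)\le\kappa.
\end{equation}
Next we truncate $Z$. Let $\vartheta_m$ be the first time at which $|N|$ reaches $m$, and $\vartheta_{m,k}$ the first time at which $|\int_0^\cdot Z_t\mathbf 1_{\{|Z_t|\le k\}}\cdot\drm M_t|$ reaches $m+1$, both capped at $T$. Consider the recommendation
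\[
b\coloneqq\beta,\qquad z\coloneqq Z\mathbf 1_{\{|Z|\le k\}}\mathbf 1_{[0,\vartheta_m\wedge\vartheta_{m,k}]},\qquad\text{for which}\quad Y=y+\int_0^Tc_t(X_t,\beta_t)\drm t+\int_0^Tz_t\cdot\drm M_t.
\]
Let $k\to\infty$, and then $m\to\infty$. In the first limit, $\P[\vartheta_{m,k}<\vartheta_m]\to0$, and the stochastic integral tends to $N_{\vartheta_m}$ in probability while staying bounded by $m+1$. In the second limit, $N_{\vartheta_m}\to N_T$, and the variables $G(N_{\vartheta_m})\le\E^\P[G(N_T)|\Fc_{\vartheta_m}]$ are uniformly integrable. By the lower bound on $\Phi$ and the growth condition on $G$, it follows that $\E^\P[\Psi]$ tends to the left-hand side of \eqref{eq:slack}.

\medskip
The difference $F_t(X_t,z_t,\sig_t)-f_t(X_t,z_t,\beta_t)$ vanishes where $z_t=Z_t$. Elsewhere $z_t=0$, and it lies between $0$ and $2\|c\|_\infty$. Its integral against $\drm t\otimes\P$ therefore tends to zero. We fix $m$ and $k$ large enough, and then $\Gamma$ large enough, using $F^\Gamma\downarrow F$ and bounded convergence, to obtain
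\[
\iota\coloneqq\tfrac16\,\E^\P[\Theta]>0.
\]
From now on $\Ac\coloneqq k\mathbb B\times B$.

\medskip
\textit{Step 2: for all large $n$, some $\Ac$-valued policy $\pi$ satisfies $\E^{\P^\pi}[\Theta^n]\ge5\iota$.} On an extension of the space, write $M=\int_0^\cdot\sigma_t(X_t,\beta_t)\drm W_t$. There are step recommendations $(z^n,b^n)$, each with finitely many values in $\Ac$, that converge to $(z,b)$ in $\drm t\otimes\P$-measure. Indeed, one can embed $\Ac$ in a Hilbert space, average $(z,b)$ over the preceding grid interval, and project on a finite $1/n$-net of $\Ac$.

\medskip
Let $\tilde X^n$ be the strong solution of the state equation driven by $W$ with effort $b^n$. Gronwall's lemma gives
\[
\E\big[\|\tilde X^n-X\|_\infty^2\big]\le C\,\E\int_0^T\big|(\mu,\sigma)_t(X_t,b^n_t)-(\mu,\sigma)_t(X_t,\beta_t)\big|^2\drm t\longrightarrow0.
\]
The variable $Y$ computed from $(\tilde X^n,z^n,b^n)$ then converges in $L^2$ to the one computed from $(X,z,b)$, and the variable $\Theta$ converges in probability. By Lemma \ref{lem:disc}, the mean of $\Theta^n$ computed from $(\tilde X^n,z^n,b^n)$ tends to $6\iota$.

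\medskip
Given the past at time $t_i$, the law of $\tilde X^n_{t_{i+1}}$ is the transition law of the diffusion with constant effort $b^n_i$, started from $\tilde X^n_{t_i}$. So $(z^n,b^n)$ is a randomised strategy in an $n$-stage decision problem with finitely many actions. The reward $\Theta^n$ is a Borel function of the history of states and actions, and it is bounded above. Backward induction, selecting at each stage the first maximising action, yields a non-randomised Borel strategy that does at least as well. Its actions are, recursively, functions of the past states alone. This is the required policy.

\medskip
We fix such a policy, with $n$ so large that $(2+\Gamma+L)\eps_n\le\iota$.

\medskip
\textit{Step 3: the obedient response.} Under $\P^\pi$ we have $\sig=\Sigma$ and $D=0$, and $Y-\int_0^Tc_t(X_t,b_t)\drm t$ has mean $y$. The map $a$ is Lipschitz-continuous in $(t,x)$ and $b$ jumps at most $n$ times, so that $\omega_\Sigma(\delta)\le L'\sqrt\delta$ for some $L'\ge L$. Let $C_0$ be the constant of Theorem \ref{thm:fine}$(i)$ for $L'$, and take $\eps\coloneqq\iota/C_0$. For every $\rho\ge0$,
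\begin{equation}\label{eq:obedient}
\JA(\eta_\rho,\P^\pi)\ge y+5\iota-(1+\Gamma+L)\eps_n-\eps C_0\ge y+3\iota.
\end{equation}

\textit{Step 4: all other responses.} By \eqref{eq:alpha} and the inequality $F^\Gamma\ge f$, we have $\Theta^n\le\kappa$, and therefore
\begin{equation}\label{eq:above}
\eta_\rho\le\eta^{\rm pub}\le Y^n+\kappa.
\end{equation}
In particular $\eta_\rho$ is an audit contract, and $\JA(\eta^{\rm pub},\cdot)$ is bounded above on $\Pc$ by a constant $C_1$.

\medskip
Now let $(\P,\beta)$ be any response with $\JA(\eta_\rho,\P)\ge\bar y\coloneqq y+2\iota$. Let $\Ec$ be its excess variance relative to the cap of the policy, and set $\Dc\coloneqq\E^\P\int_0^T\|\sig_t-\Sigma_t\|\drm t$. By \eqref{eq:split}, $\E^\P[D]=\Dc-2\Ec$. Since $\Phi$ is non-increasing in $y$ and $c^{\rm P}$ is Lipschitz-continuous, \eqref{eq:above} and Lemma \ref{lem:disc} give
\begin{equation}\label{eq:principal}
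\JP(\eta_\rho,\P)\ge\E^\P[\Psi]-L\Dc-\eps_n.
\end{equation}
For the agent, the definition of $F^\Gamma$ gives
\begin{align*}
\E^\P\bigg[Y+\Theta-\int_0^Tc_t(X_t,\beta_t)\drm t\bigg]
&=y+\alpha\big(\E^\P[\Psi]-v\big)+\E^\P\int_0^T\big(f_t(X_t,z_t,\beta_t)-F^\Gamma_t(X_t,z_t,b_t)\big)\drm t\\
&\le y+\alpha\big(\E^\P[\Psi]-v\big)+\Gamma\Dc.
\end{align*}
We use $(D^n)^+\ge D^n$ and Lemma \ref{lem:disc}, and then \eqref{eq:principal} and $\alpha\le1$, to get
\begin{align}
\JA(\eta^{\rm pub},\P)&\le y+\alpha\big(\E^\P[\Psi]-v\big)-L\Dc+2(\Gamma+L)\Ec+(1+\Gamma+L)\eps_n\notag\\
&\le y+\alpha\big(\JP(\eta_\rho,\P)-v\big)+2(\Gamma+L)\Ec+\iota.\label{eq:key}
\end{align}
Let $\theta\coloneqq\iota/(2\Gamma+2L)$. Our response satisfies $\eps\E^\P[\varphi_\rho]\le C_1-\bar y$. If $\rho=0$, Theorem \ref{thm:fine}$(ii)$ forces $\Ec=0$. In the setting of part $(ii)$, its uniform version forces $\Ec<\theta$ once $\rho$ is small, with a threshold that does not depend on $\P\in\Pc'$. In both cases \eqref{eq:key} gives
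\[
y+2\iota\le\JA(\eta_\rho,\P)\le\JA(\eta^{\rm pub},\P)\le y+2\iota+\alpha\big(\JP(\eta_\rho,\P)-v\big),
\]
so that $\JP(\eta_\rho,\P)\ge v$. Together with \eqref{eq:obedient}, this shows that $v$ is secured at the level $\bar y$. \qed

\section{Specific examples of contracts}\label{sec:cara}

The grid in Theorem \ref{thm:value} serves to update the recommendation, and to reward variance when the agent would prefer less of it. When neither is needed, a fixed number of observations is enough. We show this for exponential utility, the specification of \cite{HM,CPT17,APT}, which is not covered by Theorem \ref{thm:value}.

\medskip
In this section $\sigma$, $\lambda$ and $c$ are continuous functions of $b\in B$ alone. For some $R>0$, the agent maximises
\[
\E^\P\bigg[-\exp\bigg(-R\Big(\xi-\int_0^Tc(\beta_t)\drm t\Big)\bigg)\bigg].
\]
Fix $y\in\R$ and $z\in\R^d$, and let $\bar f(b)\coloneqq z\cdot\mu(b)-c(b)-\frac R2z^\top a(b)z$.

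\begin{proposition}[Three observations]\label{prop:cara}
Suppose that $b^\star$ is the only maximiser of $\bar f$ on $\{b\in B:a(b)\preceq a(b^\star)\}$. Let $\varphi$ be the fine for the constant cap $a(b^\star)$, and set
\[
\xi_\eps\coloneqq y+z\cdot(X_T-x_0)-T\bar f(b^\star)-\frac1R\log(1+\eps\varphi).
\]
As $\eps\downarrow0$, the agent's value tends to $-\mathrm e^{-Ry}$. Along any family of $\eps$-optimal responses, $\E\int_0^T\dist(\beta_t,b^\star)\drm t\to0$, and the law of $(X,\xi_\eps)$ converges weakly to that of $(X,\xi_0)$ under the constant effort $b^\star$.
\end{proposition}

\begin{proof}
Given a response $\P$, let $\Q$ have as density with respect to $\P$ the stochastic exponential of $-Rz\cdot M$. The agent's utility equals
\[
-\mathrm e^{-Ry}\,\E^\Q\big[\mathrm e^{RH}(1+\eps\varphi)\big],\qquad H\coloneqq\int_0^T\big(\bar f(b^\star)-\bar f(\beta_t)\big)\drm t.
\]
The variable $H$ is bounded, and so is the drift of $X$ under $\Q$, uniformly in $\P$. We apply Theorem \ref{thm:fine} under $\Q$. A response that violates the cap has utility $-\infty$. Any other response has $H\ge0$, hence utility at most $-\mathrm e^{-Ry}$. The constant effort $b^\star$ yields at least $-\mathrm e^{-Ry}(1+\eps C_0)$. This proves the first claim, and shows that an $\eps$-optimal response respects the cap and satisfies
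\[
\E^\Q[RH+\eps\varphi]\le\eps\big(C_0+\mathrm e^{Ry}\big).
\]
The densities $\drm\P/\drm\Q$ are bounded in $L^2(\Q)$, so $H$ and $\eps\varphi$ also tend to zero in $\P$-probability. By compactness and uniqueness of the maximiser, $\bar f(b^\star)-\bar f$ is bounded away from zero on the capped efforts outside any neighbourhood of $b^\star$. Hence $\beta\to b^\star$ in measure. It follows that $X_t-x_0-\mu(b^\star)t-\sigma(b^\star)W_t$ tends to zero uniformly in probability, where $W$ is the driving Brownian motion.
\end{proof}

To see when the hypothesis holds, consider a contract of the type used in \cite{CPT17,CPT18} with a charge $\gamma\in\Sc_d^+$ on quadratic variation, namely
\[
\xi_0-\tfrac12\Tr\big[\gamma\big([X]_T-Ta(b^\star)\big)\big].
\]
By the same change of measure, it leads the agent to maximise $\bar f-\frac12\Tr[\gamma a]$. Suppose that $b^\star$ is the only maximiser. Then for $b\ne b^\star$ with $a(b)\preceq a(b^\star)$,
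\[
\bar f(b^\star)-\bar f(b)>\tfrac12\Tr\big[\gamma\big(a(b^\star)-a(b)\big)\big]\ge0.
\]
The outcome of any such contract can thus be approached using only $X_{\tau_1}$, $X_{\tau_2}$ and $X_T$. Secret dates are therefore useful even without a duality gap, since they make it unnecessary to estimate $[X]_T$.

\section{Examples and counter-examples}\label{sec:examples}

\subsection{Duality gap}\label{ss:gap}

In the example of \cite[Section 4.3]{CH} and \cite[Section 5.2]{CHPT}, the output is $\drm X_t=\beta_t\drm W_t$, with $X_0=0$ and $B=[-1,1]$, and
\[
\JA(\eta,\P)=\E^\P\bigg[\eta-\int_0^T\big(1-(\sig_t)^2\big)\drm t\bigg],\qquad\JP(\eta,\P)=\E^\P\bigg[X_T-\eta-\int_0^T(\sig_t)^3\drm t\bigg].
\]
These papers show that $\VP=-\RA-23T/27$, with optimal variance $2/3$, whereas contracts linear in $\drm[X]$ only yield $-\RA-T$. Both numbers reappear under finite observation.

\begin{proposition}\label{prop:example}
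In this example, the following statements hold.
\begin{enumerate}[label=$(\roman*)$]
\item No audit contract secures more than $-\RA-23T/27$. Every smaller payoff is secured by a constant wage minus a multiple of $\varphi$, which uses two observations in total.
\item An audit contract with deterministic dates secures at most $-\RA-T$.
\item The bound $-\RA-T$ also holds for any number of secret dates, if the payment is continuous in the observed values and satisfies \eqref{eq:Ip}.
\end{enumerate}
\end{proposition}

\begin{proof}
Whenever $\JA$ is finite,
\begin{equation}\label{eq:surplus}
\JA(\eta,\P)+\JP(\eta,\P)=-T+\E^\P\int_0^T\big((\sig_t)^2-(\sig_t)^3\big)\drm t\le-\frac{23}{27}T,
\end{equation}
which gives the upper bound in $(i)$. Conversely, take the cap $2/3$ and $\eta\coloneqq\RA+5T/9+2\eps C_0-\eps\varphi$. The constant variance $2/3$ gives the agent at least $\RA+\eps C_0$. Every response with $\JA\ge\RA$ respects the cap, and so
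\[
\JP\ge-\RA-\tfrac59T-2\eps C_0-\tfrac8{27}T=-\RA-\tfrac{23}{27}T-2\eps C_0.
\]

For $(ii)$ and $(iii)$, suppose that $\eta$ secures $v$ at the level $\bar y$, and take $\P$ with $\JA(\eta,\P)>\bar y$. Given a partition $0=u_0<\dots<u_m=T$, we let the agent run through the same path at full speed on each interval, and then wait. Precisely, set $X'_t\coloneqq X_{\vartheta_t}$, where $\vartheta_T\coloneqq T$ and
\[
\vartheta_t\coloneqq u_{i+1}\wedge\inf\big\{u\ge u_i:[X]_u-[X]_{u_i}>t-u_i\big\},\quad t\in[u_i,u_{i+1}).
\]
On this interval, $[X]_{\vartheta_t}=([X]_{u_i}+t-u_i)\wedge[X]_{u_{i+1}}$. Because $\sig\le1$, this defines a continuous function on $[0,T]$. Since $X$ is constant wherever $[X]$ is, $X'$ is a continuous martingale with $[X']=[X]_\vartheta$, and it agrees with $X$ at every $u_i$. Its variance takes only the values $0$ and $1$, so its law $\P'$, with effort equal to this variance, is a response. Its total cost is $T-[X]_T$, which is at most the original cost $T-\int_0^T(\sig_t)^2\drm t$.

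\medskip
In case $(ii)$, we take a partition containing the observation dates, and the payment is unchanged. In case $(iii)$, we let the mesh tend to zero. Then $X'\to X$ uniformly, and the expected payments converge by continuity and \eqref{eq:Ip}. Either way we obtain $\P'$ with $\JA(\eta,\P')>\bar y$. The integral in \eqref{eq:surplus} vanishes under $\P'$, so $v\le\JP(\eta,\P')<-T-\RA$.
\end{proof}

\subsection{One secret date: proof of Theorem \ref{thm:sharp}}

The idea is to switch in such a way that no observed increment has a larger variance than under $\P^s$. The likelihood ratio is then bounded, which defeats every tail test. We may assume that $\Pi$ contains $0$ and $T$; in case $(b)$ we take $\Pi\coloneqq\{0,T\}$.

\medskip
Let $[u,u']$ be an interval between consecutive points of $\Pi$, and let $j$ be so large that $j^{-1/2}<s-\underline s$. Cut $[u,u']$ into $j$ cells of length $h\coloneqq(u'-u)/j$. On each of the first $j-1$ cells, let $q_j$ equal first $\underline s$ and then $\overline s$, with average $s-j^{-1/2}$. On the last cell, let $q_j\coloneqq\underline s$. Then $\int_0^tq_j(r)\drm r\to st$ uniformly.

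\medskip
Consider the deficit $\Delta(t)\coloneqq\int_u^t(s-q_j(r))\drm r$ on $[u,u']$. It increases by at least $hj^{-1/2}$ across each cell, and by exactly $(s-\underline s)h$ across the last one. On a cell with left end $t_0$, it stays between $\Delta(t_0)$ and $\Delta(t_0)+(s-\underline s)h$. Hence $\Delta(u)\le\Delta(t)\le\Delta(u')$ for all $t\in[u,u']$. In case $(a)$ we also have, for all $t,t'\in[u,u']$ with $t'-t\ge\delta_0$,
\[
\Delta(t')-\Delta(t)\ge(\delta_0-h)j^{-1/2}-(s-\underline s)h,
\]
which is non-negative for large $j$ because $h\le T/j$.

\medskip
Given $\Tc$, the increments of $X$ between consecutive points of $\Tc\cup\Pi$ are independent centred Gaussian variables, under both $\P^{q_j}$ and $\P^s$. For each increment, the ratio of the two variances is at least $\underline s/s$ and tends to $1$. So the likelihood ratio $\mathcal L_j$ of these observations under $\P^{q_j}$ with respect to $\P^s$ tends to $1$ pointwise.

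\medskip
In case $(a)$, two consecutive points of $\Tc\cup\Pi$ either include a point of $\Pi$ or are at least $\delta_0$ apart. By the inequalities for $\Delta$, all variance ratios are at most $1$ for $j$ beyond a deterministic threshold. Each increment then contributes a factor of at most $(s/\underline s)^{1/2}$ to $\mathcal L_j$, and there are at most $|\Pi|+1+T/\delta_0$ increments. Dominated convergence gives $\E^{\P^{q_j}}[\eta]=\E^{\P^s}[\mathcal L_j\eta]\to\E^{\P^s}[\eta]$.

\medskip
In case $(b)$, Scheff\'e's lemma shows that the joint law of the dates and the observations converges in total variation. The moment bound makes $\eta$ uniformly integrable under the measures $\P^{q_j}$, and the same conclusion follows. \qed

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:foc}]
We use the $\P$-augmented filtration. The first part is the Hahn--Banach argument behind the Jacod--Yor theorem, see \cite[Section V.4]{RY}. Let $\Hc\subset L^1(\P)$ be the space of variables $y'+\int_0^TZ'_t\cdot\drm M_t$, where $y'\in\R$ and the stochastic integral is a martingale. This space is closed. Indeed, convergence in $L^1$ implies that the martingales converge uniformly in probability, by Doob's inequality. As they are continuous, the integrands are Cauchy in probability for the seminorm $(\int_0^TZ_t'^\top\sig_tZ'_t\drm t)^{1/2}$, and their limit represents the limiting martingale.

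\medskip
Suppose that $\tilde\eta\coloneqq\eta-\int_0^Tc_t(X_t,\beta_t)\drm t$ is not in $\Hc$. Then there is a variable $\zeta$ with $|\zeta|\le1/2$ which annihilates $\Hc$ and satisfies $\E^\P[\zeta\tilde\eta]>0$. Under the equivalent probability measure $\Q\coloneqq(1+\zeta)\P$, the process $M$ is still a martingale, with the same quadratic variation. So $(\Q,\beta)$ is a strictly better response, a contradiction. Hence $\tilde\eta=y+N_T$ for some $Z$, which we may take predictable for the raw filtration. Since $N_T\in L^p$, the Doob and Burkholder--Davis--Gundy inequalities give $[N]_T^{1/2}\in L^p(\P)$.

\medskip
The maximisers in the definition of $F$ form a Borel set with non-empty compact sections. By measurable selection, there is a predictable $\beta'$ with $a_t(X_t,\beta'_t)=\sig_t$ and $f_t(X_t,Z_t,\beta'_t)=F_t(X_t,Z_t,\sig_t)$. Because $\mu=\sigma\lambda$, both drifts lie in the range of $\sig_t$. Using the pseudo-inverse, we can write
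\[
\mu_t(X_t,\beta'_t)-\mu_t(X_t,\beta_t)=\sig_t\nu_t,\qquad\text{with}\quad\nu_t^\top\sig_t\nu_t\le4\|\lambda\|_\infty^2.
\]
The stochastic exponential of $\int_0^\cdot\nu_t\cdot\drm M_t$ has moments of all orders, and defines a measure $\Q$ for which $(\Q,\beta')$ is a response. By H\"older's inequality, $[N]_T^{1/2}\in L^1(\Q)$, so $N-\int_0^\cdot Z_t^\top\sig_t\nu_t\drm t$ is a $\Q$-martingale. Therefore
\[
0\ge\JA(\eta,\Q)-y=\E^\Q\int_0^T\big(F_t(X_t,Z_t,\sig_t)-f_t(X_t,Z_t,\beta_t)\big)\drm t.
\]
The integrand is non-negative, so it vanishes almost everywhere.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:disc}]
All estimates below are uniform over the processes and recommendations in the statement. The coefficients and $z$ are bounded, so $\|X\|_\infty$, $|Y|$ and $|Y^n|$ have bounded exponential moments of every order. By Assumption \ref{ass}$(iii)$, $\Phi$ has at most exponential growth. All the variables in the statement are therefore bounded in $L^2$, and it suffices to prove uniform convergence in probability.

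\medskip
The laws of $X$ are tight. Up to an event of arbitrarily small probability, we may thus assume that $X$ lies in a compact set $\Kc\subset\Omega$ and that $Y$ lies in a compact interval $J$. The paths in $\Kc$ are bounded and equicontinuous, and the integrands in \eqref{eq:functionals} are continuous in $(t,x,z,b)$. Hence the errors in the Riemann sums and in the linear interpolation tend to zero uniformly on $\Kc$. The integral $\int_0^Tz_t\cdot\drm X_t$ of a step recommendation is computed exactly, so $Y^n-Y\to0$ uniformly as well. The terms involving $\Phi$ converge uniformly because $\Phi$ is continuous and $\Kc\times J$ is compact. Finally, It\^o's formula gives
\[
\sum_{i}|X_{t_{i+1}}-X_{t_i}|^2-\Tr\big[[X]_T\big]=2\sum_i\int_{t_i}^{t_{i+1}}(X_t-X_{t_i})\cdot\drm X_t,
\]
and the $L^2$-norm of the right-hand side is at most $Cn^{-1/2}$.
\end{proof}

\end{document}
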